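# Learning Optimal Separating Hyperplanes on Noisy Data at Almost No Extra Label Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noise-tolerant kernel perceptron recovers the labels of a large-margin concept, but not its margin. We ask how many more noisy labels an efficient learner needs to recover the margin as well. Up to logarithmic factors, it needs no more, provided unlabeled data are available. For margin $\gamma$ and noise rate $\eta$, we turn any classifier of error $\varepsilon/64$ into a hyperplane that attains *exactly* the optimal margin on a $1-\varepsilon$ fraction of the distribution. The conversion takes polynomial time and $\tilde O(1/(\gamma^2\varepsilon(1-2\eta)^2))$ noisy labels in any finite dimension. In infinite dimension, the same number of labels gives $1-\nu$ times the optimal margin, however small $\nu>0$ is. The dimension $n$ and the precision $\nu$ only affect the unlabeled sample, through a term $\tilde O(\min\{n,1/(\nu\gamma^2)\}/\varepsilon)$ that we prove necessary.

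**Keywords:** Kernel Classifier, Optimal Margin, Classification Noise, Perceptron, Unlabeled Data

## 1 Introduction

On clean separable data, a quadratic program finds the hyperplane of largest margin. This hyperplane is the one whose predictions withstand the largest perturbations of the examples. Once labels are flipped at random, the program no longer describes it.

Stempfel & Ralaivola (2007) showed that noisy kernel perceptrons can be learned from a number of examples independent of the dimension of the feature space. They ended by asking whether the optimal hyperplane can be learned too. In a qualitative sense it can, either by minimizing a suitable convex loss or by correcting every label of a sample. But the guarantees for both methods require a number of labels that grows without bound, with the desired precision on the margin or with the dimension.

We ask whether this price has to be paid: *for a polynomial-time learner, does the optimal margin cost more noisy labels than mere accuracy?* We show that it does not, up to logarithmic factors. Any learner, used as a black box, can be upgraded to one that attains the optimal margin. The upgrade uses about as many labels as the information-theoretic minimum for learning with no margin requirement. To our knowledge, this is new even without noise.

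Section 2 states the result and Section 3 proves it. Section 4 discusses earlier work. Section 5 gives a toy problem showing that the growth of the unlabeled sample is unavoidable.

## 2 Problem Setting and Main Result

**Remark 1** (Conventions). *$\mathcal X$ is a separable Hilbert space of dimension $n\le\infty$, hyperplanes have zero bias, and $\mathrm{sign}(0)=1$. Our algorithms access examples through inner products only, so they apply to kernels. Polynomial time means polynomially many inner products, arithmetic operations, square roots and convex quadratic programs on the Gram matrix. For rational data, such programs are exactly solvable in polynomial time (Kozlov et al., 1979).*

Let $D$ be a distribution on the unit ball of $\mathcal X$, with target labels $y=y(\mathbf x)\in\{-1,+1\}$. Let $\mathbf w^*$ be the shortest vector such that $y\,\mathbf w^*\cdot\mathbf x\ge1$ almost surely. The *optimal margin* is $\gamma^*=1/\|\mathbf w^*\|$. The learner only knows a lower bound $\gamma\in(0,\gamma^*]$.

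A *noisy example* is a pair $(\mathbf x,\tilde y)$, where $\mathbf x\sim D$ and $\tilde y$ is $y$ flipped independently with a known probability $\eta<1/2$ (Angluin & Laird, 1988). Errors are always measured against the clean labels. We write
$$B=1/\gamma,\qquad \beta=1-2\eta .$$

### 2.1 Noisy Perceptrons and the Price of the Margin

Suppose a sign $s$ is predicted before $\tilde y$ is read, and let $e=\mathbf 1[s\ne y]$. Noise-tolerant perceptrons rest on the estimate
$$\hat e=\tfrac12\left(1-s\tilde y/\beta\right)=e+\sigma. \tag{1}$$
Here $|\hat e|\le1/\beta$. The variable $\sigma$ is centered, lies in an interval of length $1/\beta$, and has variance $\eta(1-\eta)/\beta^2$. This leads to the following known bound, which the Appendix proves in our setting.

**Theorem 1** (cf. Diakonikolas et al. (2023); Kontonis et al. (2023)). *With probability $1-\delta$, a classifier of error at most $\varepsilon$ can be learned in polynomial time from $O\!\left(\frac{\eta+\varepsilon}{\gamma^2\varepsilon^2\beta^2}\log\frac2\delta\right)$ noisy examples.*

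Conversely, if $n\ge1/\gamma^2\ge2$, then $\lfloor1/\gamma^2\rfloor$ orthonormal vectors are shattered with margin $\gamma$. For small $\varepsilon$ and $\delta$, every learner then needs
$$\Omega\!\left(1/(\gamma^2\varepsilon\beta^2)\right) \tag{2}$$
noisy labels, even if it knows $D$ (Simon, 1996).

Two natural methods add a margin guarantee to Theorem 1. For a fixed noise rate, their standard analyses give the following.

- To reach margin $(1-\nu)\gamma^*$, minimize a noise-corrected hinge loss to accuracy about $\nu\gamma\varepsilon$. This takes $\tilde O(1/(\nu^2\gamma^2\varepsilon^2))$ labels.
- To reach margin $\gamma^*$, learn accurately enough to relabel $\tilde O(n/\varepsilon)$ points without a single mistake, then maximize the margin on them. This takes $\tilde O(n^2/(\gamma^2\varepsilon^2))$ labels.

### 2.2 Main Result: The Optimal Margin from Few Labels

**Definition 1** ($(\nu,\varepsilon)$-optimal hyperplane). *A unit vector $\mathbf u$ is $(\nu,\varepsilon)$-optimal if*
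$$\Pr_{\mathbf x\sim D}\left[y\,\mathbf u\cdot\mathbf x<(1-\nu)\gamma^*\right]\le\varepsilon .$$
*We set $d_\nu=\min\{n,1/(\nu\gamma^2)\}$, with $d_0=n$.*

**Theorem 2** (Margin recovery). *Let $\varepsilon,\delta\in(0,1)$ and $\nu\in[0,1)$, with $d_\nu<\infty$. There is a polynomial-time algorithm which, given access to any classifier $h$ of error at most $\varepsilon/64$, outputs a $(\nu,\varepsilon)$-optimal vector with probability at least $1-\delta$. It uses*
$$m=O\!\left(\frac{1}{\gamma^2\varepsilon\beta^2}\,\log\frac2\gamma\,\log\frac{2}{\gamma\varepsilon\beta\delta}\right)$$
*noisy examples and*
$$m'=m+O\!\left(\frac{d_\nu\log(2d_\nu/\varepsilon)+\log(2/\delta)}{\varepsilon}\right)$$
*unlabeled examples.*

The number $m$ depends on neither $n$ nor $\nu$, and it is within logarithmic factors of (2). So wherever (2) applies, efficient learning with and without the optimal margin have the same label complexity, up to logarithms and a constant factor in $\varepsilon$. Taking $h$ from Theorem 1 gives an explicit bound.

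**Corollary 1.** *If $d_\nu<\infty$, a $(\nu,\varepsilon)$-optimal vector can be learned in polynomial time from $\tilde O\!\left(\frac{\eta+\varepsilon}{\gamma^2\varepsilon^2\beta^2}\right)$ noisy examples and $\tilde O(d_\nu/\varepsilon)$ further unlabeled examples.*

This removes the factors $1/\nu^2$ and $n^2$ from the two label bounds above.

## 3 Combining Soft-Margin Programs and a Noise Filter

Most of the proof takes place on a finite pool.

**Definition 2** (Pool problem). *We are given points $\mathbf x_1,\dots,\mathbf x_N$ in the unit ball, and signs $h_i$ that differ from the hidden labels $y_i$ for at most $\alpha N$ indices, where $\alpha\in(0,1)$. A fixed unknown vector $\mathbf w^*$ satisfies $\|\mathbf w^*\|\le B$ and $y_i\mathbf w^*\cdot\mathbf x_i\ge1$ for all $i$. The pool is initially $P=\{1,\dots,N\}$. A* draw *removes a uniformly random index from $P$ and makes its noisy label available.*

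A perceptron labels the pool, and we solve a soft-margin program for its labels. Section 3.1 shows that the solution is satisfactory unless the perceptron's mistakes outweigh its correct predictions on the support vectors.

These mistakes may be very rare, so that updating on every support vector would drown them in noise. Section 3.2 builds a filter that selects a number of examples comparable to the number of mistakes. Section 3.3 uses it to halve the distance to $\mathbf w^*$ repeatedly. Once that distance is below 1, every label is known. Section 3.4 returns to the distribution $D$.

### 3.1 Soft-Margin Programs with Guessed Labels

Set $C=B^2/(\alpha N)$. Given signs $(s_i)_{i\in P}$, let $\mathbf w$ minimize
$$\tfrac12\|\mathbf w\|^2+C\sum_{i\in P}\max(0,1-s_i\mathbf w\cdot\mathbf x_i).$$
The dual program provides weights $a_i\in[0,1]$ such that
$$\mathbf w=C\sum_{i\in P}a_is_i\mathbf x_i,\qquad a_i=1\text{ if }s_i\mathbf w\cdot\mathbf x_i<1,\qquad a_i=0\text{ if }s_i\mathbf w\cdot\mathbf x_i>1. \tag{3}$$
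We write $(\mathbf w,a)=\mathrm{SVM}(P,s)$, with ties broken by a fixed rule.

**Definition 3** (Score). *The score of $\mathbf w$ is $A=C\sum_{i\in P} a_i$. We call $\mathbf w$* good *if $A\le\|\mathbf w^*\|^2$.*

The learner cannot test goodness, but it can keep the candidate of lowest score.

**Lemma 1.**

1. *If $\mathbf w$ is good, then $\|\mathbf w\|\le\|\mathbf w^*\|$, and $s_i\mathbf w\cdot\mathbf x_i<1$ for at most $\alpha N$ indices of $P$.*
2. *Otherwise, $C\sum_{i\in P}a_i(1-s_i\mathbf w^*\cdot\mathbf x_i)>\frac12\|\mathbf w-\mathbf w^*\|^2$.*

*Proof.* By (3), $\|\mathbf w\|^2=C\sum a_is_i\mathbf w\cdot\mathbf x_i\le A$, and at most $A/C$ constraints are violated. This gives the first claim. In the second, the left-hand side equals $A-\mathbf w^*\cdot\mathbf w$, and $A>\frac12(\|\mathbf w\|^2+\|\mathbf w^*\|^2)$. □

### 3.2 Filtering Rare Mistakes out of Noise

Fix a horizon $T$ and a number $\ell\ge100$, and set
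$$\tau=\frac{\beta^2}{128\,\ell}.$$

**Definition 4** (Blind stream). *At each step $t\le T$, a source either stays silent or presents an item. An item is a vector $\mathbf X_t$ of norm at most 1 in a Hilbert space, with a hidden bit $e_t$. The filter either* passes *the item or* consumes *it. In the latter case it reads*
$$\hat e_t=\tfrac12\left(1-(1-2e_t)\xi_t/\beta\right)=e_t+\sigma_t,$$
*where the $\xi_t$ are independent signs of mean $\beta$. The stream is* blind *if the source's choices depend only on the filter's past decisions to pass or consume, and on a random seed independent of $(\xi_t)$.*

The filter runs a least-mean-squares predictor $\mathbf f$ of the hidden bits. Large predictions are transferred to a buffer $\mathbf b$. The buffer causes similar items to be passed, and it drains as it does so.

---

**Algorithm 1** Filter

Start with $\mathbf f=\mathbf b=\mathbf 0$. On an item $\mathbf X_t$, compute $q_t=\mathbf b\cdot\mathbf X_t$ and $p_t=\mathbf f\cdot\mathbf X_t$.

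1. *Drain.* If $|q_t|>1/4$, set $\mathbf b\leftarrow\mathbf b-\frac\tau4\,\mathrm{sign}(q_t)\mathbf X_t$ and pass the item.
2. *Transfer.* Otherwise, if $|p_t|>1/4$, let $\bar p_t$ be $p_t$ rounded towards zero to a multiple of $\tau/4$. Set $\mathbf f\leftarrow\mathbf f-p_t\mathbf X_t$ and $\mathbf b\leftarrow\mathbf b+\bar p_t\mathbf X_t$, and pass the item.
3. *Consume.* Otherwise, read $\hat e_t$ and set $\mathbf f\leftarrow\mathbf f+\tau(\hat e_t-p_t)\mathbf X_t$.

---

**Lemma 2.** *Fix a vector $\mathbf z\neq\mathbf 0$ and a blind stream, and let $\mu=1/\tau+\sum_{\rm items}e_t$. With probability at least $1-90T^2e^{-\ell}/\beta$, at most $256\mu$ items are passed, and*
$$\sum_{\rm consumed}\hat e_t\,\mathbf z\cdot\mathbf X_t\le\frac14\sum_{\rm items}|\mathbf z\cdot\mathbf X_t|+5\|\mathbf z\|\sqrt{\mu/\tau}. \tag{4}$$

*Proof.* We may assume that $90T^2e^{-\ell}/\beta<1$. Condition on the seed.

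*Step 1: records.* The *record* of a run is the list of pairs $(t,\bar p_t)$ over its transfers. Each update of $\mathbf f$ is a linear contraction followed by the addition of a vector of norm at most $\tau/\beta$. Hence $|p_t|\le T\tau/\beta$, and there are at most $(9T^2/\beta)^J$ possible records with $J$ transfers.

By induction on $t$, the record determines the buffer, the items and the type of every step. Indeed, past decisions determine the current item, and the buffer determines whether the step is a drain. If it is not, the record says whether it is a transfer, and by what amount.

*Step 2: a linear map for each record.* Fix a possible record with $J$ transfers. Given real inputs $\omega=(\omega_t)$ indexed by its consuming steps, start from $\mathbf f=\mathbf 0$ and apply, with $p=\mathbf f\cdot\mathbf X_t$,

- $\mathbf f\leftarrow\mathbf f-p\mathbf X_t$ at the transfers of the record;
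- $\mathbf f\leftarrow\mathbf f+\tau(\omega_t-p)\mathbf X_t$ at its consuming steps.

Let $\Lambda\omega\in\mathbb R^{J+1}$ list the $J$ values of $p$ at the transfers, followed by the final value of $\mathbf z\cdot\mathbf f/\|\mathbf z\|$. The map $\Lambda$ is linear.

A transfer decreases $\|\mathbf f\|^2$ by at least $p^2$. Since $\tau\le1$, a consuming step increases it by at most
$$2\tau(\omega_t-p)p+\tau(\omega_t-p)^2=\tau(\omega_t^2-p^2)\le\tau\omega_t^2.$$
Therefore $\|\Lambda\omega\|^2\le\tau\|\omega\|^2$.

*Step 3: the noise is small for all records.* For a fixed record, define $\sigma=(\sigma_t)$ from its bits $e_t$ and the signs $\xi_t$. We do not condition on this record occurring, so the $\sigma_t$ are independent and centered. For a unit vector $\phi\in\mathbb R^{J+1}$ we have $\|\Lambda^\top\phi\|^2\le\tau$, and Hoeffding's inequality gives
$$\Pr\left[\phi\cdot\Lambda\sigma>\frac{\sqrt{J+1}}{16}\right]\le\exp\left(-\frac{\beta^2(J+1)}{128\tau}\right)=e^{-\ell(J+1)}.$$
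The unit sphere has a $\frac12$-net of size at most $5^{J+1}$, and $\|\Lambda\sigma\|$ is at most twice the maximum of $\phi\cdot\Lambda\sigma$ over this net. Thus
$$\|\Lambda\sigma\|^2\le(J+1)/64 \tag{5}$$
holds for all records simultaneously, except with probability at most
$$\sum_{J\ge0}\left(45T^2e^{-\ell}/\beta\right)^{J+1}\le90T^2e^{-\ell}/\beta .$$

*Step 4: counting passed items.* Assume (5), and apply it to the actual record. Let $S=\sum_{\rm transfers}p_t^2$, so that $J\le16S$. The final vector $\mathbf f$ satisfies
$$S+\frac{(\mathbf z\cdot\mathbf f)^2}{\|\mathbf z\|^2}=\|\Lambda(e+\sigma)\|^2\le2\tau\sum_{\rm items}e_t+\frac{J+1}{32}\le2\tau\mu+\frac S2 .$$
So $S\le4\tau\mu$ and $|\mathbf z\cdot\mathbf f|\le\|\mathbf z\|\sqrt{2\tau\mu}$.

At a transfer we have $|q_t|\le|p_t|$ and $|\bar p_t|\le|p_t|$, so $\|\mathbf b\|^2$ grows by at most $3p_t^2$. At a drain it falls by at least $\tau/8-\tau^2/16\ge\tau/16$. Hence the final buffer satisfies
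$$\|\mathbf b\|^2+\frac{\tau}{16}\,\#\{\text{drains}\}\le3S\le12\tau\mu .$$
There are thus at most $192\mu$ drains and at most $16S\le64\mu$ transfers.

*Step 5: proof of (4).* Each item changes $\mathbf f+\mathbf b$ by $\tau\left(\hat e_t\mathbf 1[\text{consumed}]-c_t\right)\mathbf X_t$. In the three cases, $c_t$ is respectively $\mathrm{sign}(q_t)/4$, $(p_t-\bar p_t)/\tau$ and $p_t$, so $|c_t|\le1/4$. Summing over the items gives
$$\sum_{\rm consumed}\hat e_t\,\mathbf z\cdot\mathbf X_t=\sum_{\rm items}c_t\,\mathbf z\cdot\mathbf X_t+\frac{\mathbf z\cdot(\mathbf f+\mathbf b)}{\tau}.$$
Step 4 and $\sqrt2+\sqrt{12}\le5$ yield (4). □

### 3.3 Halving the Distance to the Optimal Hyperplane

From now on, $T=\lceil16\cdot10^4B^2/(\alpha\tau)\rceil$.

---

**Algorithm 2** Phase$(\mathbf c,r)$

Set $\mathbf v\leftarrow\mathbf c$ and start a new filter in $\mathcal X\times\mathbb R$. For $t=1,\dots,T$:

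1. Set $s_i=\mathrm{sign}(\mathbf v\cdot\mathbf x_i)$ for $i\in P$, and $Q=\{i\in P:s_i\ne h_i\}$.
2. If $|Q|\le2\alpha N$ (an *SVM step*), compute $(\mathbf w_t,a)=\mathrm{SVM}(P,s)$ and store $\mathbf w_t$ as a candidate, with its score. Otherwise (a *repair step*), let $a$ be the indicator of $Q$.
3. Draw an index $i$. *Keep* it with probability $a_i\mathbf 1[|\mathbf c\cdot\mathbf x_i|\le r]$. If it is not kept, go to the next $t$.
4. In a repair step, declare the example passed. In an SVM step, give the filter the item
$$\mathbf X_t=\frac1{\sqrt2}\left(s_i\mathbf x_i,\ \frac{1-s_i\mathbf c\cdot\mathbf x_i}{2r}\right).$$
In both cases $e_t=\mathbf 1[s_i\ne y_i]$, and $\hat e_t$ is given by (1).
5. If the example is passed, replace $\mathbf v$ by the projection of $\mathbf v-\tau\hat e_ts_i\mathbf x_i$ on the ball of center $\mathbf c$ and radius $r$.

Return the average of the candidates of this phase, or $\mathbf c$ if there are none.

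---

The following lemma is the central step.

**Lemma 3.** *Suppose that $1\le r\le B$ and $\|\mathbf c-\mathbf w^*\|\le r$. With probability at least $1-93T^2e^{-\ell}/\beta$, Phase$(\mathbf c,r)$ stores a good candidate or returns a vector within distance $r/2$ of $\mathbf w^*$.*

*Proof.* Call a point *wrong* at a given step if $s_i\ne y_i$, and *right* otherwise. Both $\mathbf v$ and $\mathbf w^*$ lie within $r$ of $\mathbf c$, so every point with $|\mathbf c\cdot\mathbf x_i|>r$ is right.

For the point drawn at step $t$, let $g_t=1-s_i\mathbf w^*\cdot\mathbf x_i$. Then $g_t\ge2$ if the point is wrong, $g_t\le0$ if it is right, and $|g_t|\le3r$ if it is kept. Define
$$Y_t=\begin{cases}g_t&\text{kept and wrong,}\\0&\text{otherwise,}\end{cases}\qquad Z_t=\begin{cases}-g_t&\text{kept and right, SVM step,}\\1&\text{kept and right, repair step,}\\0&\text{otherwise.}\end{cases}$$
Both lie in $[0,3r]$. Let $Y,Z$ be their sums over the phase. Let $\bar Y,\bar Z$ be the sums of their conditional expectations, given the history before each draw. Finally, put
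$$R=r^2/\tau,\qquad U=Y+Z+R .$$

*Step 1: consumed examples.* Items have norm at most 1 because $|1-s_i\mathbf c\cdot\mathbf x_i|\le2r$. The vector $\mathbf z=\sqrt2\,(\mathbf c-\mathbf w^*,2r)$ is fixed at the start of the phase. It satisfies $\mathbf z\cdot\mathbf X_t=g_t$ and $5\|\mathbf z\|\le16r$.

The decision to pass or consume is made before the label is read. The law of the run is therefore unchanged if consumed and passed examples take their label flips from two independent sequences. Put the second sequence in the seed, together with the draws and the coins of line 3. The stream is then blind, since consumed labels are used only inside the filter.

We apply Lemma 2, noting that $\mu\le U$ and $\sum_{\rm items}|g_t|\le U$:
$$\sum_{\rm consumed}\hat e_tg_t\le\frac U4+16\sqrt{RU}\le\frac U4+\frac U{32}+2048R. \tag{6}$$
Repair steps pass at most $Y/2+Z\le U$ examples. So the total number $K$ of passed examples is at most $257U$.

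*Step 2: passed examples.* Let $\psi_t=s_i(\mathbf v-\mathbf w^*)\cdot\mathbf x_i$, evaluated before the update. Then $|\psi_t|\le2r$. On a wrong point, $\psi_t\ge|\mathbf w^*\cdot\mathbf x_i|\ge g_t/2$.

The projection does not increase the distance to $\mathbf w^*$. Each update therefore adds at most $-2\tau\hat e_t\psi_t+\tau^2/\beta^2$ to $\|\mathbf v-\mathbf w^*\|^2$. Summing gives
$$2\sum_{\rm passed}\hat e_t\psi_t\le R+\frac{K}{128\ell}\le R+\frac U{32}. \tag{7}$$

*Step 3: removing the noise.* Let $\chi_t$ equal $g_t$ on consumed examples, $2\psi_t$ on passed ones, and 0 otherwise. Then
$$Y\le\sum e_t\chi_t=\sum\hat e_t\chi_t-\sum\sigma_t\chi_t,\qquad\sum\chi_t^2\le3rU+16r^2K\le4115\,r^2U .$$
Each $\chi_t$ is determined before the label is read. Lemma 5(1) of the Appendix, with $\lambda=\beta^2/(2^{15}r^2)$, gives
$$-\sum\sigma_t\chi_t\le U/32+256R$$
except with probability $e^{-\ell}$. Adding (6) and (7) yields $Y\le\frac{11}{32}U+2305R$, that is,
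$$21Y\le11Z+73771R .$$
Since $30r\ell\le R$, Lemma 5(2) gives $Y\ge0.95\bar Y-R$ and $Z\le1.06\bar Z+R$, except with probability $2e^{-\ell}$. With the probability stated in the lemma, we thus have
$$19.95\,\bar Y\le11.66\,\bar Z+73803R. \tag{8}$$

*Step 4: conclusion.* Assume that (8) holds and that no candidate of the phase is good.

At an SVM step, the points excluded by the test $|\mathbf c\cdot\mathbf x_i|\le r$ are right. By Lemma 1(2), the conditional expectation of $Y_t-Z_t$ is therefore at least
$$\frac1{|P|}\sum_{i\in P}a_i(1-s_i\mathbf w^*\cdot\mathbf x_i)\ge\frac{\alpha\|\mathbf w_t-\mathbf w^*\|^2}{2B^2}.$$

At a repair step, every right point of $Q$ is a mistake of $h$. So $Q$ contains at most $\alpha N$ right points and more than $\alpha N$ wrong ones. The conditional expectation of $Y_t-Z_t$ is then at least $(2\alpha N-\alpha N)/|P|\ge\alpha$.

In particular $\bar Z\le\bar Y$, and (8) gives $\bar Y\le10^4R$. If $T_{\rm rep}$ is the number of repair steps, it follows that
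$$T_{\rm rep}+\frac1{2B^2}\sum_{\rm SVM\ steps}\|\mathbf w_t-\mathbf w^*\|^2\le\frac{10^4r^2}{\alpha\tau}\le\frac{Tr^2}{16B^2}.$$
Since $r\le B$, there are at least $T/2$ SVM steps. The mean of $\|\mathbf w_t-\mathbf w^*\|^2$ over them is thus at most $r^2/4$, and convexity concludes the proof. □

Let $k=\lfloor\log_2B\rfloor+1$, and let $\ell\ge100$ be the least integer such that $93kT^2e^{-\ell}/\beta\le\delta$. As $T=O(B^2\ell/(\alpha\beta^2))$, we have $\ell=O(\log(2B/(\alpha\beta\delta)))$.

---

**Algorithm 3** Margin recovery on a pool

1. Set $\mathbf c\leftarrow\mathbf 0$. For $j=0,\dots,k-1$, set $\mathbf c\leftarrow\text{Phase}(\mathbf c,B/2^j)$.
2. Set $s_i=\mathrm{sign}(\mathbf c\cdot\mathbf x_i)$. If $s$ and $h$ differ on at most $2\alpha N$ indices of $P$, store the solution of $\mathrm{SVM}(P,s)$ as a last candidate.
3. Output the candidate of lowest score, or fail if there is none.

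---

**Theorem 3.** *Let $N>kT$. Algorithm 3 makes $kT$ draws. With probability at least $1-\delta$, its output satisfies $\|\mathbf w\|\le\|\mathbf w^*\|$, and $y_i\mathbf w\cdot\mathbf x_i\ge1$ for all but at most $4\alpha N$ of the indices never drawn.*

*Proof.* Apply Lemma 3 to each phase in turn, until a good candidate appears. With probability at least $1-\delta$, either one appears or the last center satisfies $\|\mathbf c-\mathbf w^*\|\le B/2^k<1$.

In the latter case, $s_i=y_i$ for all $i$ in line 2, so a last candidate is stored. Every term $1-s_i\mathbf w^*\cdot\mathbf x_i$ is then nonpositive, and Lemma 1(2) forces this candidate to be good.

In both cases the candidate of lowest score is good. It was computed on a pool that contains all the indices never drawn, with signs that differ from the true labels on at most $2\alpha N+\alpha N$ indices. Lemma 1(1) gives the result. □

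### 3.4 From the Pool to the Distribution

In high dimension we use the following known coreset bound, proved in the Appendix.

**Lemma 4** (cf. Har-Peled et al. (2007); Clarkson (2010)). *Let $\nu\in(0,1)$. Consider finitely many constraints $s_i\mathbf w\cdot\mathbf x_i\ge1$, with $\|\mathbf x_i\|\le1$, that are satisfied by a vector of norm at most $B$. In polynomial time, one can select at most $5B^2/\nu$ of them whose shortest solution $\mathbf w'$ satisfies $s_i\mathbf w'\cdot\mathbf x_i\ge1-\nu$ for all $i$.*

*Proof of Theorem 2.* Set $\alpha=\varepsilon/32$, choose $\ell$ for confidence $\delta/3$, and let $m=kT$. Shuffle the $m$ noisy examples and the $m'\ge m$ unlabeled ones into a pool of size $N=m+m'$. Given the shuffled list of points, the positions of the successive noisy examples form a uniform sequence without repetition. Revealing them one at a time therefore simulates the draws. The points never drawn are the unlabeled ones.

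By the Chernoff bound, $h$ errs on at most $\alpha N$ points, except with probability $e^{-\alpha N/6}\le\delta/3$. Except with a further probability $\delta/3$, Theorem 3 gives a vector $\mathbf w$ with $\|\mathbf w\|\le\|\mathbf w^*\|$, such that $y\,\mathbf w\cdot\mathbf x<1$ for at most $4\alpha N\le\varepsilon m'/4$ unlabeled points.

*Case 1: $d_\nu=n$.* The sets $\{\mathbf x:y(\mathbf x)\,\mathbf w\cdot\mathbf x<1\}$ form a class of VC dimension at most $n+1$. Suppose that $m'$ exceeds a suitable constant times $(n\log(2/\varepsilon)+\log(2/\delta))/\varepsilon$. Then, with probability $1-\delta/3$, every set in the class with empirical frequency at most $\varepsilon/2$ has probability at most $\varepsilon$ (Blumer et al., 1989). Since $1/\|\mathbf w\|\ge\gamma^*$, the vector $\mathbf w/\|\mathbf w\|$ is $(0,\varepsilon)$-optimal.

*Case 2: $d_\nu=B^2/\nu$.* Apply Lemma 4 to the unlabeled points with $|\mathbf w\cdot\mathbf x_i|\ge1$, using the signs $s_i=\mathrm{sign}(\mathbf w\cdot\mathbf x_i)$. The resulting vector satisfies $\|\mathbf w'\|\le\|\mathbf w\|$, and $y\,\mathbf w'\cdot\mathbf x<1-\nu$ for at most $\varepsilon m'/4$ unlabeled points. It is determined by at most $\kappa=\lfloor5B^2/\nu\rfloor$ indices and their signs.

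Take $m'\ge2\kappa$, and fix any such indices and signs. The vector they determine, if it exists, is independent of the other unlabeled points, of which there are at least $m'/2$. If its violation probability exceeds $\varepsilon$, it has at most $\varepsilon m'/4$ violations among them with probability at most $e^{-\varepsilon m'/16}$. There are at most $(2m'+1)^\kappa$ choices, so the total probability is at most $\delta/3$ for $m'$ as in the theorem. Outside this event, $\mathbf w'/\|\mathbf w'\|$ is $(\nu,\varepsilon)$-optimal. □

## 4 Related Work

Noise-tolerant perceptrons go back to Bylander (1994) and Blum et al. (1996). Stempfel & Ralaivola (2007) carried them to Hilbert spaces by projecting the data. The best known sample bounds for efficient learners are those of Diakonikolas et al. (2023) and Kontonis et al. (2023). The former also give evidence that the factor $1/\varepsilon^2$ in Theorem 1 is inherent. Our perceptron update is the one used in this line of work, whose results concern classification error.

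The closest efficient result is that of Montasser et al. (2020). They minimize a convex surrogate under classification noise to retain a fixed fraction of the margin, for every $\ell_p$ norm. This is the first method of Section 2.1. We treat only the Hilbert norm, but reach the full margin with a label cost independent of the precision.

Without noise, Bhattacharjee et al. (2021) show that robustness at the full margin requires $\Omega(n/\varepsilon)$ examples. Their upper bound reads $O(1/(\nu^2\gamma^2\varepsilon))$ in our notation. Theorem 4 below is a version of their lower bound that tracks $\nu$.

Attias et al. (2022) show, for general classes, that the additional examples needed for robustness may be unlabeled. They label a pool with a preliminary classifier and then call an agnostic robust learner. Their argument does not give polynomial time here, and proper agnostic learning with a margin is computationally hard (Diakonikolas et al., 2019). Theorem 2 replaces that call by an efficient procedure that reads a few more noisy labels.

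Several of our tools are borrowed. Localization in shrinking balls is familiar from Awasthi et al. (2017). The energy inequality in Step 2 of Lemma 2 is the classical one for least mean squares (Hassibi et al., 1996). The union bound over records is a description-length argument, as in Dwork et al. (2015). Choosing when to update without looking at the noisy label was proposed by Malach & Shalev-Shwartz (2017). What we add is the filter, and its coupling with the alternative of Lemma 1.

## 5 A Toy Problem That Requires Many Examples

In the following problem every label is $+1$, so a perfect classifier is known in advance. Only the geometry has to be learned.

**Theorem 4.** *Let $\gamma\le1/4$, $\nu\le1/4$ and $\varepsilon\le1/16$. Let $d$ be an integer with $1\le d\le n-1$ and $32\nu\gamma^2d\le1$. For every learner that uses at most $d/(32\varepsilon)$ examples, there is a distribution with $\gamma^*\ge\gamma$ and all labels $+1$ on which its output fails to be $(\nu,\varepsilon)$-optimal with probability at least $1/7$.*

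*Proof.* Let $L=1/(2\gamma)\ge2$ and $\rho=\min\{1,L^2/(2d)\}$, so that $\nu\le\rho/4$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_d$ and a uniformly random $\omega\in\{-1,+1\}^d$. Give mass $1-16\varepsilon$ to $\mathbf e_0/L$, and mass $8\varepsilon/d$ to each of the points
$$\mathbf x_{i,s}=\left(1-\frac{s\omega_i\rho}{2}\right)\frac{\mathbf e_0}{L}+\frac s2\,\mathbf e_i,\qquad1\le i\le d,\quad s=\pm1 .$$
All these points lie in the unit ball. They all have inner product 1 with $L\mathbf e_0+\rho\sum_i\omega_i\mathbf e_i$. Hence
$$1/\gamma^*\le\sqrt{L^2+d\rho^2}\le L(1+\rho/4)\le1/\gamma .$$

Let $\mathbf u$ be the unit vector output by the learner. If $\omega_i\,\mathbf u\cdot\mathbf e_i\le0$, then
$$\mathbf u\cdot\mathbf x_{i,\omega_i}/\gamma^*\le(1+\rho/4)(1-\rho/2)<1-\nu .$$
Let $F$ be the fraction of indices with $\omega_i\,\mathbf u\cdot\mathbf e_i\le0$. The violation probability of $\mathbf u$ is at least $8\varepsilon F$.

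Each index $i$ is absent from the sample with probability at least $1/2$, and in that case $\omega_i$ is independent of $\mathbf u$. Thus $E[F]\ge1/4$, which implies $\Pr[F>1/8]\ge1/7$. The same bound then holds for some fixed $\omega$. □

For $n\ge2$ and $d_\nu<\infty$, one can take $d\ge d_\nu/64$. So the term $d_\nu/\varepsilon$ in Theorem 2 is necessary. If $n=\infty$ and $\nu=0$, no finite sample size suffices, which explains the condition $d_\nu<\infty$.

## 6 Conclusion and Outlook

Under uniform classification noise, an efficient learner can attain the optimal margin with essentially the labels it needs for accuracy alone. The dimension and the precision on the margin are paid for with unlabeled examples, at the optimal rate up to logarithms.

The result is theoretical. Its constants are large, the algorithm may solve one quadratic program per label, and we have run no experiments. The proof also relies on a hard margin, on the unbiased estimate (1), and on Euclidean geometry. Whether the conclusion extends to other norms, or to noise rates that vary from point to point, is left open.

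## Appendix

**Lemma 5** (Standard martingale bounds). *Over a fixed number of steps, each of the three inequalities below holds with probability at least $1-e^{-\ell}$.*

1. *Suppose that, given the past and $\chi_t$, the variable $\sigma_t$ is centered and lies in an interval of length $1/\beta$. For any fixed $\lambda>0$,*
$$-\sum\sigma_t\chi_t\le\frac{\lambda}{8\beta^2}\sum\chi_t^2+\frac\ell\lambda .$$
2. *Let $V$ be a sum of adapted variables $V_t\in[0,H]$, and let $\bar V$ be the sum of their conditional expectations. Then $V\ge0.95\bar V-10H\ell$ and $V\le1.06\bar V+10H\ell$.*

*Proof.* Conditionally on the past, $E[e^{-\lambda\sigma_t\chi_t}]\le e^{\lambda^2\chi_t^2/(8\beta^2)}$ by Hoeffding's lemma. By convexity, $E[e^{\theta V_t/H}]\le\exp((e^\theta-1)E[V_t]/H)$. Apply Markov's inequality to the resulting supermartingales, with $\theta=\pm1/10$. □

*Proof of Theorem 1.* Let $\varepsilon'=\varepsilon/64$, $\theta=\varepsilon'\beta^2/(\eta+\varepsilon'\beta^2)\le1$ and $T_0=\lceil B^2/(\theta\varepsilon')\rceil$. Start from $\mathbf v=\mathbf 0$. On each of $T_0$ fresh examples, predict $s=\mathrm{sign}(\mathbf v\cdot\mathbf x)$ and set $\mathbf v\leftarrow\mathbf v-\theta\hat e s\mathbf x$.

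Let $M$ be the expected number of mistakes. On a mistake, $s(\mathbf v-\mathbf w^*)\cdot\mathbf x\ge1$. Expanding $\|\mathbf v-\mathbf w^*\|^2$ and using (1) gives
$$2\theta M\le B^2+\theta^2(M+\eta T_0/\beta^2),$$
so $M\le2\varepsilon'T_0$. A uniformly chosen iterate therefore has error at most $16\varepsilon'$ with probability at least $7/8$.

Repeat this $O(\log(2/\delta))$ times independently. With probability $1-\delta$, at least three quarters of the resulting classifiers have error at most $16\varepsilon'$. The majority vote can then err only where a quarter of all the votes are wrong votes from these classifiers. By Markov's inequality, its error is at most $64\varepsilon'$. □

*Proof of Lemma 4.* Start with no constraint selected. Let $\mathbf w_j$ be the shortest solution of the first $j$ selected constraints, and let $\nu_j=\max_i(1-s_i\mathbf w_j\cdot\mathbf x_i)$. While $\nu_j>\nu$, select a constraint attaining this maximum.

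Let $W\le B$ be the norm of the shortest solution of the whole system, and let $\Delta_j=W^2-\|\mathbf w_j\|^2\ge0$. Since $\mathbf w_j$ is the projection of the origin on a convex set containing $\mathbf w_{j+1}$,
$$\Delta_j-\Delta_{j+1}\ge\|\mathbf w_{j+1}-\mathbf w_j\|^2\ge\nu_j^2 .$$
Moreover, $\Delta_j\le2W^2\nu_j$. This is immediate if $\nu_j\ge1$, and otherwise holds because $\mathbf w_j/(1-\nu_j)$ solves the whole system.

Therefore $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(4W^4)$, which gives $\Delta_j\le4W^4/j$. After $\lceil2W^2/\nu\rceil$ steps we have $\Delta_j\le2W^2\nu$, and each further step decreases it by more than $\nu^2$. The total number of steps is at most $4W^2/\nu+1\le5B^2/\nu$. □
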